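\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MN}{\mathcal{MN}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the central limit theorems for\\ local realized kernels and the local QMLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CP} showed that realized kernels (RK) and the quasi-maximum likelihood estimator (QMLE) of volatility recover their parametric efficiency when they are computed on many blocks and summed. Their result rests on two stable central limit theorems, which allow for price jumps and stochastic sampling times. This paper derives both from one limit theorem for quadratic forms. That theorem is proved by rounding the volatility and the jump sizes to finitely many values, which leaves a problem about independent variables. The RK then follows by summation by parts, and the QMLE from a weighted least squares identity. The volatility and the sampling intensity only need to be c\`adl\`ag.
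\end{abstract}
\textbf{Keywords}: high frequency data; jumps; microstructure noise; quadratic forms; quasi-maximum likelihood; realized kernels; stable convergence

\section{Introduction}

The quadratic variation of an asset price is the basic measure of risk that high frequency data can deliver. When prices are recorded with microstructure noise, it cannot be estimated from $n$ observations at a rate faster than $n^{1/4}$ \citep{GJ}. This rate is attained by the multi-scale estimator of \citet{Zhang}, the realized kernels (RK) of \citet{BHLS}, the pre-averaging estimator of \citet{JLMPV}, and the quasi-maximum likelihood estimator (QMLE) of \citet{AMZ} and \citet{Xiu}.

\smallskip
For deterministic volatility $\sigma$ and Gaussian noise of variance $a_0^2$, \citet{Reiss} identified the smallest asymptotic variance (AVAR) on $[0,T]$ as $8a_0T^{1/2}\int_0^T\sigma_s^3ds$. \citet{AB} reach this bound and \citet{JM} come close to it, in both cases by working locally in time. \citet{CP}, hereafter CP, apply the RK or the QMLE on each of $B$ blocks and add up the results. Their main result is a stable central limit theorem (CLT) for each of the two sums. For a continuous price, the ratio of the AVAR to the bound then tends to its parametric value as $B$ grows.

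\smallskip
The existing proofs are long. For the QMLE, CP establish the uniform convergence of the score, consistency, and the convergence of the Hessian. They then split the score into four martingales and apply the stable limit theorem of \citet{Jacod} twice. Along the way they adapt several lemmas of \citet{Xiu} and use his expression for the inverse covariance matrix. For the RK they adapt the separate argument of \citet{BHLS}, and the case of jumps and random times is left to an analogy with the QMLE. Related results with one block and more general noise are due to \citet{Varneskov} for the RK and \citet{DX} for the QMLE.

\smallskip
We give a single proof for both estimators, with jumps and random times included. It rests on three observations.
\begin{enumerate}
\item To leading order, both estimation errors are quadratic forms in the pair (price increment, noise), with coefficients of the same shape.
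\item Such a form is continuous in the volatility and the jump sizes, uniformly as $n\to\infty$. These inputs can therefore be rounded to finitely many values. Since stable convergence can be checked event by event, they can then be taken deterministic.
\item The score of the QMLE is that of a weighted linear regression. One inequality gives the rates of both parameters, with no prior consistency proof and no Taylor expansion.
\end{enumerate}
The only CLT we quote is the classical one for martingale arrays with a constant limiting variance. No result from the papers above is used.

\smallskip
Several ingredients have a history. \citet{Xiu} observed that the QMLE behaves like an RK with kernel $(1+x)e^{-x}$. The sine transform is standard in this problem \citep{GJ,CC}, and \citet{Okamoto} recently used a bound similar to our (\ref{abel}) for an estimator with a sharp frequency cut-off. Freezing a random weight on a coarse grid to obtain a stable limit is a known device; see \citet{CNW} and \citet{CNP}. Our Lemma \ref{lemCLT} is a variant of the theorems of \citet{deJong} and \citet{KP}. Like CP, we remove the drift as in \citet{MZ} and condition on the jump times as in \citet{JP}. Our contribution is the common reduction and the resulting short proof.

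\smallskip
Section \ref{secLocal} gives the model and the results of CP. Section \ref{secCommon} states the limit theorem for quadratic forms, and Section \ref{secConclusion} concludes. All proofs are in the Appendix.

\section{Local estimation}\label{secLocal}

\subsection{Model for the observations}

The RK uses a few returns on each side of $[0,T]$, so we let time run over $[-1,T+1]$. The log-price is an It\^o semimartingale for a filtration $(\mathcal F_t)$, of the form
$$dX_t=b_t\,dt+\sigma_t\,dW_t+dJ_t.$$
Here $W$ is a Brownian motion, $b$ is locally bounded, and $\sigma$ is adapted and c\`adl\`ag with $\inf_t\sigma_t>0$ a.s. The process $J$ is the sum of its jumps, of which there are a.s.\ finitely many. With $\Delta=T/n$, the sampling times satisfy
$$t_0=0,\qquad t_j=t_{j-1}+\Delta\,\alpha_{t_{j-1}}U_j^n\quad(j\in\mathbb Z).$$
The process $\alpha$ is c\`adl\`ag with $\inf_t\alpha_t>0$ a.s., and is held constant before $0$ and after $T+1$. For each $n$ the $U_j^n$ are positive and i.i.d.\ with mean $1$, and each of their moments stays bounded as $n\to\infty$. Regular sampling is the case $\alpha=U_j^n=1$.

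We observe $Z_j=X_{t_j}+\epsilon_j$ and write $Y_j=Z_j-Z_{j-1}$. The noise is i.i.d.\ and centered, with variance $a_0^2>0$ and a finite fourth moment. The noise, $\mathcal F_{T+1}$, and the $\sigma$-field $\mathcal U$ generated by $\alpha$ and all the $U^n_j$ are mutually independent.

Let $\mathcal G=\mathcal F_{T+1}\vee\mathcal U$. We say that $\zeta_n\to\MN(0,V)$ \emph{stably on} $A\in\mathcal G$ if
\begin{equation}\label{stable}
\E\big[\chi\,e^{\ii u^\top\zeta_n}\big]\to\E\big[\chi\,e^{-u^\top Vu/2}\big]
\end{equation}
for every $u$ and every integrable $\mathcal G$-measurable $\chi$ that vanishes off $A$. We omit $A$ when it is the whole space.

Fix $B\ge1$ and put $T_i=iT/B$. Block $i$ consists of the returns $Y_j$ with $t_j\in(T_{i-1},T_i]$. Their number is $N_{n,i}$, and $N_n=\sum_iN_{n,i}$. With integrals and sums taken over $(T_{i-1},T_i]$, define
\begin{gather*}
q_i=\int\sigma_s^2ds+\sum_s\Delta J_s^2,\qquad \Lambda_i=\int\alpha_s^{-1}ds,\\
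\cP_i=\Lambda_i\Big\{\int\sigma_s^4\alpha_sds+\sum_s\Delta J_s^2\big(\sigma_s^2\alpha_s+\sigma_{s-}^2\alpha_{s-}\big)\Big\}.
\end{gather*}
Set $\Lambda=\sum_i\Lambda_i$ and $R_i=\Lambda/\Lambda_i$. The target is the quadratic variation $QV=\sum_iq_i$. In the notation of CP, $q_i=\Delta_B\bar\sigma_i^2$ and $\cP_i=\Delta_B\mathcal Q_{(i)}$.

\subsection{Realized kernels}

Let $k\in C^2[0,1]$ satisfy $k(0)=1$ and $k(1)=k'(0)=k'(1)=0$. Write $k^{0,0}_\bullet$, $k^{1,1}_\bullet$, $k^{2,2}_\bullet$ for the integrals of $k^2$, $(k')^2$, $(k'')^2$. The local RK is $\tilde K=\sum_iK_i$, where
$$K_i=\sum_{j:\,t_j\in(T_{i-1},T_i]}Y_j\Big\{Y_j+\sum_{h=1}^{H_i}k\Big(\frac{h-1}{H_i}\Big)(Y_{j-h}+Y_{j+h})\Big\}.$$
The endpoints are jittered: the last observation at or before each $T_i$, $0\le i\le B$, is replaced by an average of $m$ distinct observations from $(T_i-\Delta,T_i+\Delta)$.

\begin{theorem}[CLT for the local RK]\label{thRK}
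Let $m\to\infty$ and $H_i=\lceil c_iN_{n,i}^{1/2}\rceil$, where the $c_i>0$ are constant or, more generally, $\mathcal U$-measurable. Then, stably,
$$N_n^{1/4}(\tilde K-QV)\to\MN\Big(0,\sum_{i=1}^BR_i^{1/2}V_i^{RK}\Big),$$
where $V_i^{RK}=4\big\{c_ik^{0,0}_\bullet\cP_i+2c_i^{-1}k^{1,1}_\bullet a_0^2q_i+c_i^{-3}k^{2,2}_\bullet a_0^4\big\}$.
\end{theorem}

\subsection{QMLE}

Let $Y$ be the vector of the $N=N_{n,i}$ returns of block $i$. Let $L$ be the $N\times N$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. The pair $(\widehat q_i,\widehat a_i^2)$ is a maximizer of
$$\ell(q,a^2)=-\tfrac12\log\det\Omega-\tfrac12Y^\top\Omega^{-1}Y,\qquad\Omega=(q/N)I+a^2L,$$
over a compact rectangle $\Xi\subset(0,\infty)^2$. The local QMLE is $\tilde Q=\sum_i\widehat q_i$.

\begin{theorem}[CLT for the local QMLE]\label{thQ}
Stably on the event that every $(q_i,a_0^2)$ is interior to $\Xi$,
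$$\begin{pmatrix}N_n^{1/4}(\tilde Q-QV)\\ N_n^{1/2}\big(B^{-1}\sum_i\widehat a_i^2-a_0^2\big)\end{pmatrix}
\to\MN\left(0,\begin{pmatrix}\sum_iR_i^{1/2}V_i^{Q}&0\\0&B^{-2}\sum_iR_i\Var(\epsilon^2)\end{pmatrix}\right),$$
where $V_i^Q=5a_0\cP_iq_i^{-1/2}+3a_0q_i^{3/2}$ and $\Var(\epsilon^2)=2a_0^4+\mathrm{cum}_4[\epsilon]$.
\end{theorem}

\begin{remark}
These are Theorems 7 and 8 of CP (arXiv numbering), except that CP also require $\sigma$ and $\alpha$ to be It\^o semimartingales. Their Theorems 1 and 4 are the case of regular sampling and $J=0$, where $R_i=B$. We have made two conventions explicit. The variance formula of CP measures each bandwidth against the size of its own block; the choice $H_i\sim c_iN_n^{1/2}$ replaces $c_i$ by $c_iR_i^{1/2}$. Also, their proof for the QMLE starts from the first-order condition on each block, which presupposes interior targets.
\end{remark}

\subsection{Variance reduction as $B$ grows}

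Both $V_i^Q$ and the minimum of $V_i^{RK}$ over $c_i$ can be written as $a_0\cP_i^{3/4}g(q_i\cP_i^{-1/2})$, with respectively
$$g(\rho)=5\rho^{-1/2}+3\rho^{3/2}\quad\text{and}\quad g(\rho)=\min_{c>0}4\big\{ck^{0,0}_\bullet+2\rho c^{-1}k^{1,1}_\bullet+c^{-3}k^{2,2}_\bullet\big\}.$$
For the second, substitute $c_i=ca_0\cP_i^{-1/4}$. Let $AVAR_B=\sum_iR_i^{1/2}a_0\cP_i^{3/4}g(q_i\cP_i^{-1/2})$.

\begin{proposition}[Limit of the AVAR]\label{propB}
If $J=0$, then a.s., as $B\to\infty$,
$$AVAR_B\to g(1)\,a_0\Lambda^{1/2}\int_0^T\alpha_s^{1/2}\sigma_s^3ds.$$
\end{proposition}

Under regular sampling the limit is $g(1)/8$ times the efficiency bound, and $g(1)=8$ for the QMLE. This covers Propositions 3, 6, 9 and 10 of CP. The factor $8g(1)$ printed in their Proposition 9 should read $g(1)$, in agreement with their Proposition 3.

\section{What do the two estimators have in common?}\label{secCommon}

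When working on block $i$ we write $N=N_{n,i}$ and shift the indices so that its returns are $Y_1,\dots,Y_N$. Put
$$y_j=\big(X_{t_j}-X_{t_{j-1}},\ N^{-1/2}\epsilon_j\big)^\top.$$
For each $n$, let $G=(G_{jl})$ be a $\mathcal U$-measurable array of real $2\times2$ matrices, with entries $G_{jl}^{11},\dots,G_{jl}^{22}$. We study the centered form
$$\Gamma(G)=\sum_{j,l}y_j^\top G_{jl}\,y_l-\sum_j\Big\{G^{11}_{jj}\big([X]_{t_j}-[X]_{t_{j-1}}\big)+G^{22}_{jj}\frac{a_0^2}{N}\Big\}.$$
Let $\kappa$ be an even function, twice differentiable off a finite set. We call $G$ \emph{admissible with kernel} $\kappa$ if the following conditions hold a.s., where $C$ and $\kappa$ may depend on $\mathcal U$.
\begin{itemize}
\item[(C1)] $|G_{jl}|\le C(1+|j-l|/\sqrt N)^{-1}$, and $G_{jl}=0$ unless $-C\sqrt N\le j,l\le N+C\sqrt N$.
\item[(C2)] For all $u$ outside a finite set, if $j/N$ tends to a point of $(0,1)$ and $(j-l)/\sqrt N\to u$, then
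$$G_{jl}\to\begin{pmatrix}\kappa(u)&\kappa'(u)\\-\kappa'(u)&-\kappa''(u)\end{pmatrix}.$$
\end{itemize}
The derivatives appear because the noise enters the returns through its differences. Finally, let $\mathcal E_i=N^{-1/2}\sum_{j=1}^N(\epsilon_j^2-a_0^2)$.

\begin{theorem}[CLT for quadratic forms]\label{thMain}
For each block $i$, let $G^{(i)}$ be admissible with kernel $\kappa_i$. Then the $2B$ variables $N_{n,i}^{1/4}\Gamma(G^{(i)})$ and $\mathcal E_i$ converge jointly and stably to a centered mixed normal vector with diagonal covariance. The variances are respectively
\begin{equation}\label{V}
V_i(\kappa_i)=4\int_0^\infty\big\{\cP_i\,\kappa_i(u)^2+2a_0^2q_i\,\kappa_i'(u)^2+a_0^4\,\kappa_i''(u)^2\big\}du\quad\text{and}\quad\Var(\epsilon^2).
\end{equation}
\end{theorem}

The RK corresponds to $\kappa(u)=k(|u|/c_i)$, extended by zero. The QMLE corresponds to
$$\kappa_\theta(u)=(1+\sqrt\theta|u|)e^{-\sqrt\theta|u|},$$
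evaluated at the random point $\theta=q_i/a_0^2$.

\section{Conclusion}\label{secConclusion}

The CLTs for the local RK and the local QMLE are two instances of one statement about quadratic forms, and that statement only has to be checked for deterministic volatility and jumps. No rate is needed when the volatility is approximated, which is why its dynamics play no role. We have not revisited the feasible corollaries of CP, nor their expansions for large $B$ in the presence of jumps.

\section{Appendix: proofs}

\subsection{Simplification of the problem}

Two properties follow directly from (\ref{stable}).
\begin{itemize}
\item[(S1)] Stable convergence on each of countably many events implies stable convergence on their union.
\item[(S2)] Suppose that $\zeta_n^r\to\MN(0,V^r)$ stably for each $r$, that $V^r\to V$ a.s., and that $\lim_r\limsup_n\E[|\zeta_n-\zeta_n^r|\wedge1]=0$. Then $\zeta_n\to\MN(0,V)$ stably. The same holds on an event.
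\end{itemize}

By (S1) we may replace $(b,\sigma)$ by $(0,1)$ from a localizing stopping time on, and so assume that $b$, $\sigma$ and $1/\sigma$ are bounded. Girsanov's theorem then removes the drift. Its density is positive and $\mathcal F_{T+1}$-measurable, so the change of measure preserves both the model assumptions and (\ref{stable}).

We next use two standard facts. First, on an extension of the filtered space that preserves martingales, every jump of an It\^o semimartingale occurs at the time of an atom of a time-homogeneous Poisson random measure $\mathfrak p$ \citep[Theorem 2.1.2]{JP}. We build the extension independently of $\mathcal U$ and of the noise. Second, $\mathcal F_s$, the increments of $W$ after $s$, and the atoms of $\mathfrak p$ after $s$ are mutually independent \citep[Theorem II.6.3]{IW}. Hence $W$ remains a Brownian motion when $\mathcal H=\mathcal U\vee\sigma(\mathfrak p)$ is added to every $\mathcal F_t$.

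Enumerate the times of the atoms as $\tau_1,\tau_2,\dots$, and let $\beta_p=\Delta J_{\tau_p}$. Almost surely the $\tau_p$ are distinct and avoid both the $T_i$ and the discontinuities of $\alpha$. Only finitely many $\beta_p$ are nonzero, so by (S1) we may replace $\beta_p$ by $\beta_p1_{\{p\le\bar p,\,|\beta_p|\le\bar p\}}$ for a fixed $\bar p$.

From now on we argue conditionally on $\mathcal H$. The unconditional form of (\ref{stable}) follows by dominated convergence. We may thus assume:

\medskip
\noindent\textbf{(H)} $X_t=X_{-1}+\int_{-1}^t\sigma_sdW_s+\sum_{p\le\bar p}\beta_p1_{\{\tau_p\le t\}}$, where $\sigma$, $1/\sigma$ and the $\beta_p$ are bounded. The path $\alpha$ and the times $t_j$ and $\tau_p$ are deterministic.

\medskip
Throughout, $n$ is large and $C$ is a constant that depends neither on $n$ nor on the indices. We write $j(t)$ for the index $j$ such that $t_{j-1}<t\le t_j$.

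\begin{lemma}[Sampling times]\label{lemTimes}
Almost every realization of the sampling times has the following properties, for $s,t\in[-1,T+1]$.
\begin{itemize}
\item[(a)] $t_{j(t)}-t_{j(t)-1}\le Cn^{-7/8}$ and $|t-s|\le C(|j(t)-j(s)|+n^{1/4})/n$.
\item[(b)] $\Delta\{j(t)-j(s)\}\to\int_s^t\alpha_u^{-1}du$. In particular, $N_{n,i}\Delta\to\Lambda_i$ and $N_n/N_{n,i}\to R_i$.
\item[(c)] If $\alpha$ is continuous at $s\in[0,T]$ and $N=N_{n,i}$, then for every $v\in\mathbb R$,
$$\{j(s+v/\sqrt N)-j(s)\}/\sqrt N\to v/(\Lambda_i\alpha_s).$$
\end{itemize}
\end{lemma}

\begin{proof}
By Burkholder's inequality, a sum of $h$ of the variables $U_j^n-1$ has 48th moment at most $Ch^{24}$. Its modulus therefore exceeds $n^{1/8}\sqrt h$ with probability at most $Cn^{-6}$. By the Borel--Cantelli lemma, a.s.\ for large $n$ and all $-n^2\le l<j\le n^2$,
$$t_j-t_l=\Delta\bar\alpha\,\big\{j-l+O\big(n^{1/8}\sqrt{j-l}\big)\big\},$$
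where $\bar\alpha$ is a weighted mean of $\alpha_{t_l},\dots,\alpha_{t_{j-1}}$. This shows that these indices cover $[-1,T+1]$, and it gives (a). If $t-s$ is at least of order $n^{-1/2}$, then $j(t)-j(s)$ is at least of order $n^{1/2}$ by (a). The display then gives $\Delta\{j(t)-j(s)\}=(1+o(1))(t-s)/\bar\alpha$, with $\bar\alpha$ between the infimum and the supremum of $\alpha$ on $[s,t]$. Since $1/\alpha$ is Riemann integrable, summing over a fine partition yields (b). The same relation then yields (c).
\end{proof}

\subsection{Estimates for quadratic forms}

Fix a block and an array satisfying (C1). Replacing $G_{jl}$ by $(G_{jl}+G_{lj}^\top)/2$ preserves $\Gamma(G)$, (C1) and (C2), so we may assume $G_{jl}=G_{lj}^\top$. Let $\delta_j=t_j-t_{j-1}+1/N$. Condition (C1) and Lemma \ref{lemTimes}(a) give
\begin{equation}\label{envelope}
\delta_j\le CN^{-7/8},\qquad|G_{j(s),\,j(s+v/\sqrt N)}|\le\frac C{1+|v|}.
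\end{equation}
Integrating the square of the last bound, and using (C1) again, we get
\begin{equation}\label{rows}
\sum_l|G_{jl}|^2\delta_l\le CN^{-1/2},\qquad\sum_l|G_{jl}|\le C\sqrt N\log N.
\end{equation}
If $(u_j)$ and $(v_j)$ are martingale differences in $\mathbb R^2$ for a common filtration, then
\begin{equation}\label{moment}
\begin{aligned}
\Big\|\sum_lG_{jl}v_l\Big\|_4^2&\le C\sum_l|G_{jl}|^2\|v_l\|_4^2,\\
\Big\|\sum_{j\ne l}u_j^\top G_{jl}v_l\Big\|_2^2&\le C\sum_{j,l}|G_{jl}|^2\|u_j\|_4^2\|v_l\|_4^2.
\end{aligned}
\end{equation}
The first bound combines the inequalities of Burkholder and Minkowski. For the second, treat $l<j$ and $l>j$ separately. Each part is a martingale in the larger index, and its increments are controlled by the Cauchy--Schwarz inequality and the first bound.

Let $y_j^c=(\int_{t_{j-1}}^{t_j}\sigma\,dW,\ N^{-1/2}\epsilon_j)^\top$. These are martingale differences. They satisfy $\|y_j^c\|_4^2\le C\delta_j$, because $\|\int\gamma\,dW\|_4^2\le C\int\|\gamma_t\|_4^2dt$ for any integrand $\gamma$. Below, $p$ ranges over the $\tau_p$ in the block, and $j_p=j(\tau_p)$. By Lemma \ref{lemTimes}(b), the ratios $j_p/N$ tend to distinct points of $(0,1)$. Define
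$$\Gamma^\circ(\sigma,\beta)=\sum_{1\le j\ne l\le N}(y_j^c)^\top G_{jl}\,y_l^c+2\sum_p\beta_pL_p,\qquad L_p=\sum_{l=1}^N(1,0)\,G_{j_pl}\,y_l^c.$$

\begin{lemma}[Leading term]\label{lemLead}
Under (C1), $\|\Gamma(G)-\Gamma^\circ(\sigma,\beta)\|_2\le CN^{-7/16}$ and $\|\Gamma(G)\|_2\le CN^{-1/4}$, uniformly over arrays with the same constant in (C1).
\end{lemma}

\begin{proof}
Call an index marginal if it is allowed by (C1) but lies outside $\{1,\dots,N\}$. Marginal intervals contain no jump, and their $\delta_j$ sum to $O(N^{-1/2})$. Substitute $y_j=y_j^c+\sum_p1_{\{j=j_p\}}(\beta_p,0)^\top$ in $\Gamma(G)$. The squared jumps cancel with the centering, and $\Gamma(G)-\Gamma^\circ$ has three parts.
\begin{itemize}
\item The centered diagonal terms in $y^c$ are martingale differences. Their total variance is at most $C\sum_j\delta_j^2\le CN^{-7/8}$.
\item The off-diagonal terms in $y^c$ with a marginal index have total variance $O(1/N)$, by (\ref{rows}) and (\ref{moment}).
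\item Products of a jump with another jump, or with a marginal $y_l^c$, have coefficients $O(N^{-1/2})$. They contribute $O(N^{-1/2})$ in $L^2$.
\end{itemize}
Finally, $\|\Gamma^\circ\|_2\le CN^{-1/4}$ by (\ref{rows}) and (\ref{moment}).
\end{proof}

\begin{lemma}[Independent variables]\label{lemCLT}
For each $n$, let $\eta$ be a vector of independent variables, each standard normal or distributed as $\epsilon/a_0$. Let
$$\zeta_n=\eta^\top M\eta+\sum_j\psi_j,\qquad\psi_j=v_j\eta_j+d_j(\eta_j^2-1),$$
where the coefficients are deterministic and $M$ is strictly lower triangular. Suppose that $\|M\|_F^2+\sum_j(v_j^2+d_j^2)$ is bounded, that $\|M\|_{op}+\max_j(|v_j|+|d_j|)\to0$, and that $\Var\zeta_n\to V$. Then $\zeta_n\to\mathcal N(0,V)$ in law.
\end{lemma}

\begin{proof}
We may assume $V>0$. The terms $\eta_j(M\eta)_j+\psi_j$ are martingale differences. By the martingale CLT \citep[Theorem 35.12]{Bill}, it suffices that the sum of their conditional variances tends to $V$ in probability and that Lindeberg's condition holds.

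That sum is $|M\eta|^2+2\mu^\top M\eta+\sum_j\E\psi_j^2$, where $\mu_j=\E[\eta_j\psi_j]$. Its mean is $\Var\zeta_n$, and its variance is at most $C\|M^\top M\|_F^2+C|M^\top\mu|^2\le C\|M\|_{op}^2\to0$. Lindeberg's condition can be checked for the two summands separately. For the first, $\sum_j\E[\eta_j^4(M\eta)_j^4]\le C\|M\|_{op}^2\|M\|_F^2\to0$. For the second, use $\psi_j^2\le(v_j^2+d_j^2)(1+\eta_j^4)$ and the integrability of $\eta_j^4$.
\end{proof}

\subsection{Proof of Theorem \ref{thMain}}

By Lemma \ref{lemLead}, we may replace $\Gamma(G)$ by $\Gamma^\circ(\sigma,\beta)$ on each block. In Steps 1 and 2, $\beta$ is deterministic and $\sigma$ is a deterministic positive step function. All components of all the $y_j^c$ are then independent.

\medskip\noindent\textbf{Step 1: the variance.} With $l$ ranging over $1,\dots,N$, set
$$A_j^{11}=\sqrt N\sum_l(G^{11}_{jl})^2\int_{t_{l-1}}^{t_l}\sigma_t^2dt,\quad A_j^{12}=\frac1{\sqrt N}\sum_l(G^{12}_{jl})^2,\quad A_j^{22}=\frac1{\sqrt N}\sum_l(G^{22}_{jl})^2.$$
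These quantities are bounded by (\ref{rows}). If $j/N$ tends to a point of $(0,1)$, then (C1), (C2) and dominated convergence give $A_j^{12}\to2\int_0^\infty(\kappa')^2$ and $A_j^{22}\to2\int_0^\infty(\kappa'')^2$. Now let $s$ be interior to the block and a continuity point of $\alpha$. Substituting $t=s+v/\sqrt N$ and using (\ref{envelope}) and Lemma \ref{lemTimes}(c), we get in the same way
$$A^{11}_{j(s)}=\int\big(G^{11}_{j(s),\,j(s+v/\sqrt N)}\big)^2\sigma^2_{s+v/\sqrt N}\,dv\to\Lambda_i\alpha_s(\sigma_{s-}^2+\sigma_s^2)\int_0^\infty\kappa^2.$$

The double sum in $\Gamma^\circ$ is uncorrelated with the $L_p$. By (\ref{envelope}) and (\ref{rows}),
\begin{equation}\label{small}
\varrho_n:=N^{1/4}\,\max_j\delta_j\,\max_j\sum_l|G_{jl}|\le CN^{-1/8}\log N\to0.
\end{equation}
For $p\ne p'$ and each $l$, one of $G_{j_pl}$ and $G_{j_{p'}l}$ is $O(N^{-1/2})$. Hence $\sqrt N\,\mathrm{Cov}(L_p,L_{p'})=O(\varrho_n)$, and
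\begin{align*}
\Var(N^{1/4}\Gamma^\circ)={}&2\int_{T_{i-1}}^{T_i}\big(A^{11}_{j(s)}+2a_0^2A^{12}_{j(s)}\big)\sigma_s^2ds+\frac{2a_0^4}N\sum_{j=1}^NA_j^{22}\\
&+4\sum_p\beta_p^2\big(A^{11}_{j_p}+a_0^2A^{12}_{j_p}\big)+o(1).
\end{align*}
By bounded convergence, this tends to $V_i(\kappa)$.

\medskip\noindent\textbf{Step 2: stable convergence.} Let $\zeta_n$ be a fixed linear combination of the $2B$ statistics, and let $V$ be the variance that the theorem asserts for it. Take a deterministic step function $h$ on $[-1,T+1]$, and put
$$\xi_n=\sum_j\frac{h(t_j)}{\sigma_{t_j}}\int_{t_{j-1}}^{t_j}\sigma\,dW,$$
the sum being over the sampling intervals inside $[-1,T+1]$. Then $\xi_n\to\int h\,dW$ in $L^2$.

Different blocks use disjoint sets of variables. The double sums are uncorrelated with $\xi_n$ and $\mathcal E_i$, and these two are independent. The covariances of $N^{1/4}L_p$ with $\xi_n$ and with $\mathcal E_i$ are $O(\varrho_n)$. So $\Var(\zeta_n+\xi_n)\to V+\int h^2$.

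Apply Lemma \ref{lemCLT} to $\zeta_n+\xi_n$, taking for $\eta$ the standardized components of the $y_j^c$. The sums of squared coefficients are bounded by (\ref{rows}). The absolute row and column sums of $M$ tend to zero by (\ref{small}), and hence so does $\|M\|_{op}$. Also $|v_j|\le CN^{1/4-7/16}$ and $|d_j|\le CN^{-1/2}$. The lemma gives
$$\E[\chi e^{\ii\zeta_n}]\to\E[\chi]\,e^{-V/2}\qquad\text{for }\chi=e^{\ii\int h\,dW}.$$
These variables span a dense subspace of $L^1(\sigma(W))$, so the convergence holds on that whole space. It extends to $\mathcal G$-measurable $\chi$, because $\E[e^{\ii\zeta_n}\mid\mathcal G]$ is a function of $W$ and so $\chi$ may be replaced by $\E[\chi\mid W]$.

\medskip\noindent\textbf{Step 3: rounding.} Let $(\sigma,\beta)$ be as in (H). Cut $[-1,T+1)$ into intervals $[s,s')$ of length at most $1/r$, with a cut at each $\tau_p$. On $[s,s')$, let $\sigma^r$ be $\sigma_s$ rounded up to a multiple of $1/r$. Round $\beta_p$ to $\beta_p^r$ in the same way. Then $\sigma^r$ is adapted, and $(\sigma^r,\beta^r)$ takes finitely many values.

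On the event where it takes a given value, $\Gamma^\circ(\sigma^r,\beta^r)$ coincides with the statistic built from that deterministic value. By Step 2 and (S1), the theorem holds for $\Gamma^\circ(\sigma^r,\beta^r)$, with variances (\ref{V}) computed from $(\sigma^r,\beta^r)$.

As $r\to\infty$, we have pathwise $\sigma_t^r\to\sigma_t$ for almost every $t$, and also at $t=\tau_p$ and $t=\tau_p-$. The variances therefore converge to $V_i(\kappa_i)$. Let $D_r(t)=\|\sigma_t-\sigma_t^r\|_4^2$, a bounded c\`adl\`ag function, and let $y_j^r$ be $y_j^c$ built from $\sigma^r$. By the symmetry of $G$, the two double sums differ by $\sum_{j\ne l}(y_j^c-y_j^r)^\top G_{jl}(y_l^c+y_l^r)$. Thus (\ref{envelope})--(\ref{moment}) give
$$\sqrt N\,\|\Gamma^\circ(\sigma,\beta)-\Gamma^\circ(\sigma^r,\beta^r)\|_2^2\le C\int D_r(t)\,dt+C\sum_p\int\frac{D_r(\tau_p+v/\sqrt N)}{(1+|v|)^2}\,dv+\frac C{r^2},$$
with $C$ independent of $r$. As $n\to\infty$, the integral in $v$ tends to $D_r(\tau_p-)+D_r(\tau_p)$. As $r\to\infty$, all the terms then vanish by bounded convergence. Property (S2) completes the proof. \qed

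\subsection{Proof of Theorem \ref{thQ}}

Fix block $i$. For $\nu=1,\dots,N$, let $\phi_\nu=\pi\nu/(N+1)$ and $\omega_\nu=2\sqrt N\sin(\phi_\nu/2)$. Since $\omega_\nu\ge\nu/\sqrt N$,
\begin{equation}\label{count}
\sum_\nu(1+\omega_\nu^2)^{-1}\le C\sqrt N.
\end{equation}
The vectors $\sqrt{2/(N+1)}\,(\sin j\phi_\nu)_{1\le j\le N}$ form an orthonormal eigenbasis of $L$, with eigenvalues $\omega_\nu^2/N$. Define
$$z_\nu=\begin{pmatrix}\check x_\nu\\\check\epsilon_\nu\end{pmatrix}=\sqrt{\frac{2N}{N+1}}\sum_{j=0}^N\Phi_{\nu j}\,y_j,\qquad\Phi_{\nu j}=\diag\big(\sin j\phi_\nu,\,-\cos(j+\tfrac12)\phi_\nu\big).$$
Summation by parts shows that the coordinates of $\sqrt NY$ in this basis are $\check x_\nu+\omega_\nu\check\epsilon_\nu$. Hence, up to an additive constant,
\begin{equation}\label{lik}
-2\ell(q,a^2)=\sum_\nu\Big\{\log(q+a^2\omega_\nu^2)+\frac{(\check x_\nu+\omega_\nu\check\epsilon_\nu)^2}{q+a^2\omega_\nu^2}\Big\}.
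\end{equation}
For a $C^1$ function $F$ from $[0,\infty)$ to the symmetric $2\times2$ matrices, put
$$\Psi(F)=\frac1{\sqrt N}\sum_\nu\big\{z_\nu^\top F(\omega_\nu)z_\nu-F^{11}(\omega_\nu)q_i-F^{22}(\omega_\nu)a_0^2\big\}.$$
The main example is $F_\theta(\omega)=(\theta+\omega^2)^{-2}\left(\begin{smallmatrix}1&\omega\\\omega&\omega^2\end{smallmatrix}\right)$, for $\theta>0$.

\begin{lemma}[Spectral sums]\label{lemSpec}
Suppose that $|F(\omega)|+|F'(\omega)|\le C_0/(1+\omega^2)$. Then there is an array $G$ satisfying (C1) such that $|\Psi(F)-\Gamma(G)|\le CN^{-3/8}\log N$, and $\|\Psi(F)\|_2\le CN^{-1/4}$. The constants depend on $F$ only through $C_0$. For $F=4\theta^{3/2}F_\theta$, the array is admissible with kernel $\kappa_\theta$.
\end{lemma}

\begin{proof}
The quadratic parts of $\Psi(F)$ and $\Gamma(G)$ agree if we take
$$G_{jl}=\frac{2\sqrt N}{N+1}\sum_\nu\Phi_{\nu j}F(\omega_\nu)\Phi_{\nu l},\qquad0\le j,l\le N.$$
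Let $\widehat F(h)=\frac{\sqrt N}{N+1}\sum_\nu F(\omega_\nu)e^{\ii h\phi_\nu}$. We have $G^{21}_{jl}=G^{12}_{lj}$, and the product formulas for sines and cosines give
\begin{align*}
G_{jl}^{11}&=\operatorname{Re}\big\{\widehat F^{11}(j-l)-\widehat F^{11}(j+l)\big\},\\
G_{jl}^{12}&=-\operatorname{Im}\big\{\widehat F^{12}(j-l-\tfrac12)+\widehat F^{12}(j+l+\tfrac12)\big\},\\
G_{jl}^{22}&=\operatorname{Re}\big\{\widehat F^{22}(j-l)+\widehat F^{22}(j+l+1)\big\}.
\end{align*}
Let $|h|_*$ be the distance from $h$ to $2(N+1)\mathbb Z$. The partial sums of the geometric sequence $e^{\ii h\phi_\nu}$ are bounded by $(N+1)/|h|_*$, and $F$ has bounded variation. Abel summation, together with (\ref{count}) for small $|h|_*$, gives
\begin{equation}\label{abel}
|\widehat F(h)|\le C\big(1+|h|_*/\sqrt N\big)^{-1}.
\end{equation}
Every argument $h$ in the formulas for $G$ has $|h|_*\ge|j-l|-1$. This proves (C1).

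We now compare the centerings. Their noise parts are equal, because $\sum_{j=0}^N\cos^2(j+\frac12)\phi_\nu=(N+1)/2$. For the price parts, note that $[X]_{t_N}-[X]_{t_{-1}}=q_i+O(N^{-7/8})$ and
$$G_{jj}^{11}=N^{-1/2}\sum_\nu F^{11}(\omega_\nu)+O\big(N^{-1}+|\widehat F(2j)|\big).$$
By (\ref{abel}), the price parts differ by at most
$$CN^{-7/8}\Big(1+\sum_{j=0}^N|\widehat F(2j)|\Big)+C\sum_p|\widehat F(2j_p)|\le CN^{-3/8}\log N.$$
Lemma \ref{lemLead} then gives the $L^2$ bound.

In the regime of (C2), the terms in $j+l$ tend to zero by (\ref{abel}). The other terms are Riemann sums: if $h/\sqrt N\to u$, then $\widehat F(h)\to\pi^{-1}\int_0^\infty F(\omega)e^{\ii u\omega}d\omega$ by dominated convergence. For $F=4\theta^{3/2}F_\theta$, (C2) now follows from the identity
\begin{equation}\label{fourier}
\frac{4\theta^{3/2}}\pi\int_0^\infty\frac{\cos u\omega}{(\theta+\omega^2)^2}\,d\omega=\kappa_\theta(u)
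\end{equation}
and its first two derivatives in $u$.
\end{proof}

We turn to the likelihood. Introduce the residuals and regressors
$$e_\nu=(\check x_\nu+\omega_\nu\check\epsilon_\nu)^2-q_i-a_0^2\omega_\nu^2,\qquad f_\nu=(N^{-1/4},\,N^{-1/2}\omega_\nu^2)^\top,$$
and set
$$S(\theta)=\sum_\nu\frac{f_\nu e_\nu}{(\theta+\omega_\nu^2)^2},\qquad\Sigma(\theta)=\sum_\nu\frac{f_\nu f_\nu^\top}{(\theta+\omega_\nu^2)^2}.$$
In the coordinates $d=(N^{1/4}(q-q_i),\,N^{1/2}(a^2-a_0^2))^\top$, differentiating (\ref{lik}) gives the exact identity
\begin{equation}\label{score}
2a^4\,\nabla_d\,\ell=S(\theta)-\Sigma(\theta)\,d,\qquad\theta=q/a^2.
\end{equation}
Let $\Theta\subset(0,\infty)$ be a compact interval containing $1$ and all ratios $q/a^2$ with $(q,a^2)\in\Xi$.

\medskip\noindent\textbf{Step 1: the terms of (\ref{score}).} We claim that, uniformly in $\theta,\theta'\in\Theta$,
\begin{gather}
\Sigma(\theta)\to\diag\big(\tfrac14\theta^{-3/2},1\big),\label{Sig}\\
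S_1(\theta)=O_\PP(1),\qquad|S_1(\theta)-S_1(\theta')|\le O_\PP(1)\,|\theta-\theta'|^{1/2},\label{Sone}\\
S_2(\theta)=\mathcal E_i+o_\PP(1).\label{Stwo}
\end{gather}
The entry $\Sigma^{11}$ is a Riemann sum whose limit is given by (\ref{fourier}) at $u=0$. The convergence is uniform because $\Sigma^{11}$ is monotone in $\theta$. By (\ref{count}), $\Sigma^{12}=O(N^{-1/4})$ and $\Sigma^{22}=1+O(N^{-1/2})$. This proves (\ref{Sig}).

Next, $S_1(\theta)=N^{1/4}\Psi(F_\theta)$ and $S_1'(\theta)=N^{1/4}\Psi(\partial_\theta F_\theta)$. Lemma \ref{lemSpec} gives $\E[S_1(1)^2+\int_\Theta S_1'(\theta)^2d\theta]\le C$, and (\ref{Sone}) follows by the Cauchy--Schwarz inequality.

For (\ref{Stwo}), write
$$\frac{\omega^2}{(\theta+\omega^2)^2}=\frac1{1+\omega^2}-\frac\theta{(\theta+\omega^2)^2}-\int_1^\theta\frac{dt}{(t+\omega^2)^2}.$$
By (\ref{Sone}), $S_2(\theta)$ therefore differs by $O_\PP(N^{-1/4})$, uniformly in $\theta$, from
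$$\frac1{\sqrt N}\sum_\nu\frac{e_\nu}{1+\omega_\nu^2}=\frac1{\sqrt N}\sum_\nu(\check\epsilon_\nu^2-a_0^2)+\Psi\Big(\frac{\diag(1,-1)}{1+\omega^2}\Big)+\frac2{\sqrt N}\sum_\nu\frac{\omega_\nu\check x_\nu\check\epsilon_\nu}{1+\omega_\nu^2}.$$
The $\check\epsilon_\nu$ and $(N+1)^{-1/2}\sum_{j=0}^N\epsilon_j$ are the coordinates of $(\epsilon_0,\dots,\epsilon_N)$ in an orthonormal cosine basis. By Parseval's identity, the first term on the right is $\mathcal E_i+O_\PP(N^{-1/2})$. The second is $O_\PP(N^{-1/4})$ by Lemma \ref{lemSpec}. In the third, the $\check\epsilon_\nu$ are centered, uncorrelated and independent of the $\check x_\nu$, and $\E\check x_\nu^2\le C$. Its second moment is thus $O(N^{-1/2})$ by (\ref{count}).

\medskip\noindent\textbf{Step 2: the estimator.} We work on the event of the theorem. Let $\widehat d$ and $\widehat\theta$ be the values of $d$ and $\theta$ at the maximizer. The segment from $\widehat d$ to $0$ lies in the parameter set, so the derivative of $\ell$ at $\widehat d$ in the direction $-\widehat d$ is nonpositive. By (\ref{score}),
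$$\widehat d^{\,\top}\Sigma(\widehat\theta)\,\widehat d\le\widehat d^{\,\top}S(\widehat\theta).$$
Step 1 now gives $\widehat d=O_\PP(1)$. Hence $\widehat\theta\to\theta_i:=q_i/a_0^2$ in probability, and the maximizer is interior outside an event of vanishing probability. At an interior maximizer (\ref{score}) is zero, so
\begin{equation}\label{rep}
\widehat d=\Sigma(\widehat\theta)^{-1}S(\widehat\theta)+o_\PP(1)=\big(4\theta_i^{3/2}S_1(\theta_i),\ \mathcal E_i\big)^\top+o_\PP(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the limit.} First replace each $\theta_i$ on the right of (\ref{rep}) by a constant $\theta\in\Theta$, which may differ between blocks. Lemma \ref{lemSpec} and Theorem \ref{thMain} give joint stable convergence over the blocks, with variances $\Var(\epsilon^2)$ and
$$V_i(\kappa_\theta)=5\cP_i\theta^{-1/2}+2a_0^2q_i\theta^{1/2}+a_0^4\theta^{3/2}.$$
Here we used that the squares of $(1+x)e^{-x}$ and of its first two derivatives integrate over $(0,\infty)$ to $\frac54$, $\frac14$ and $\frac14$. By (S1), the same holds for $\mathcal G$-measurable points of $\Theta$ that take finitely many values. Rounding $\theta_i$ and using (\ref{Sone}) and (S2), we obtain it for $\theta_i$ itself. Since $V_i(\kappa_{\theta_i})=V_i^Q$ and $N_n/N_{n,i}\to R_i$, summing over the blocks proves the theorem. \qed

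\subsection{Proof of Theorem \ref{thRK}}

Fix block $i$ and write $H=H_i$. Extend $k$ by $1$ on $(-\infty,0)$ and by $0$ on $(1,\infty)$. Put $w_h=k((|h|-1)/H)$ and
$$\mathsf G_h=\begin{pmatrix}w_h&\sqrt N(w_h-w_{h-1})\\-\sqrt N(w_{h+1}-w_h)&-N(w_{h+1}-2w_h+w_{h-1})\end{pmatrix}.$$
By the boundary conditions on $k$, the function $h\mapsto w_h$ is $C^1$ on $\mathbb R$. Its derivative is $O(1/H)$ and has Lipschitz constant $O(1/H^2)$. So $\mathsf G_h$ is bounded and vanishes for $|h|>H+1$. As $k$ is $C^2$ off $\{0,1\}$, the array $G_{jl}=\mathsf G_{j-l}1_{\{1\le j\le N\}}$ is admissible with kernel $k(|u|/c_i)$.

Since $X$ is continuous at $T_{i-1}$ and $T_i$ and $m\to\infty$, jittering amounts to replacing $\epsilon_0$ and $\epsilon_N$ by $o_\PP(1)$ variables. Whatever their values, $\bar Y_j=\sum_lw_{j-l}Y_l$ is the first component of $\sum_l\mathsf G_{j-l}y_l$, and summation by parts gives
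\begin{equation}\label{parts}
K_i=\sum_{j=1}^NY_j\bar Y_j=\sum_{j,l}y_j^\top G_{jl}\,y_l+\epsilon_N\bar Y_{N+1}-\epsilon_0\bar Y_1.
\end{equation}
No jump lies within $H+2$ indices of $0$ or $N$. By (\ref{moment}), any linear form with bounded deterministic coefficients in these $y_l$ is $O_\PP(N^{-1/4})$ before jittering. It remains so afterwards, because jittering moves $y_0$ and $y_N$ by $O_\PP(N^{-1/2})$. It follows that the last two terms of (\ref{parts}) are $o_\PP(N^{-1/4})$, and that undoing the jittering changes the double sum by $O_\PP(N^{-3/4})$.

The flat top $w_{-1}=w_0=w_1=1$ gives $\mathsf G_0=\diag(1,0)$. The centering in $\Gamma(G)$ is therefore $[X]_{t_N}-[X]_{t_0}=q_i+O(N^{-7/8})$, and
$$K_i-q_i=\Gamma(G)+o_\PP(N^{-1/4}).$$
For the kernel $k(|u|/c_i)$, the variance (\ref{V}) equals $V_i^{RK}$. Theorem \ref{thMain} and $N_n/N_{n,i}\to R_i$ complete the proof. \qed

\subsection{Proof of Proposition \ref{propB}}

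Let $\langle f\rangle_s$ be the average of $f$ over the block containing $s$. Then
$$AVAR_B=a_0\Lambda^{1/2}\int_0^T\langle\alpha^{-1}\rangle_s^{1/4}\,\langle\sigma^4\alpha\rangle_s^{3/4}\;g\bigg(\frac{\langle\sigma^2\rangle_s}{\sqrt{\langle\alpha^{-1}\rangle_s\langle\sigma^4\alpha\rangle_s}}\bigg)ds.$$
On each path the averages stay in a compact subset of $(0,\infty)$. As $B\to\infty$, $\langle f\rangle_s\to f(s)$ at every continuity point of $f$, hence for almost every $s$. The function $g$ is continuous on $(0,\infty)$; for the RK this holds because it is concave. Bounded convergence gives the result. \qed

\begin{thebibliography}{99}\small

\bibitem[A\"it-Sahalia et~al.(2005)]{AMZ} A\"it-Sahalia, Y., Mykland, P.~A., and Zhang, L. (2005). How often to sample a continuous-time process in the presence of market microstructure noise. \emph{Review of Financial Studies}, 18:351--416.

\bibitem[Altmeyer and Bibinger(2015)]{AB} Altmeyer, R. and Bibinger, M. (2015). Functional stable limit theorems for quasi-efficient spectral covolatility estimators. \emph{Stochastic Processes and their Applications}, 125:4556--4600.

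\bibitem[Barndorff-Nielsen et~al.(2008)]{BHLS} Barndorff-Nielsen, O.~E., Hansen, P.~R., Lunde, A., and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica}, 76:1481--1536.

\bibitem[Billingsley(1995)]{Bill} Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley.

\bibitem[Clinet and Potiron(2018)]{CP} Clinet, S. and Potiron, Y. (2018). Efficient asymptotic variance reduction when estimating volatility in high frequency data. \emph{Journal of Econometrics}, 206:103--142. arXiv:1701.01185.

\bibitem[Corcuera et~al.(2014)]{CNP} Corcuera, J.~M., Nualart, D., and Podolskij, M. (2014). Asymptotics of weighted random sums. arXiv:1402.1414.

\bibitem[Corcuera et~al.(2006)]{CNW} Corcuera, J.~M., Nualart, D., and Woerner, J.~H.~C. (2006). Power variation of some integral fractional processes. \emph{Bernoulli}, 12:713--735.

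\bibitem[Curci and Corsi(2012)]{CC} Curci, G. and Corsi, F. (2012). Discrete sine transform for multi-scale realized volatility measures. \emph{Quantitative Finance}, 12:263--279.

\bibitem[Da and Xiu(2021)]{DX} Da, R. and Xiu, D. (2021). When moving-average models meet high-frequency data: uniform inference on volatility. \emph{Econometrica}, 89:2787--2825.

\bibitem[de~Jong(1987)]{deJong} de~Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields}, 75:261--277.

\bibitem[Gloter and Jacod(2001)]{GJ} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics}, 5:225--242.

\bibitem[Ikeda and Watanabe(1989)]{IW} Ikeda, N. and Watanabe, S. (1989). \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd edition. North-Holland.

\bibitem[Jacod(1997)]{Jacod} Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. \emph{S\'eminaire de Probabilit\'es XXXI}, 232--246.

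\bibitem[Jacod et~al.(2009)]{JLMPV} Jacod, J., Li, Y., Mykland, P.~A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications}, 119:2249--2276.

\bibitem[Jacod and Mykland(2015)]{JM} Jacod, J. and Mykland, P.~A. (2015). Microstructure noise in the continuous case: approximate efficiency of the adaptive pre-averaging method. \emph{Stochastic Processes and their Applications}, 125:2910--2936.

\bibitem[Jacod and Protter(2012)]{JP} Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

\bibitem[Kelejian and Prucha(2001)]{KP} Kelejian, H.~H. and Prucha, I.~R. (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{Journal of Econometrics}, 104:219--257.

\bibitem[Mykland and Zhang(2009)]{MZ} Mykland, P.~A. and Zhang, L. (2009). Inference for continuous semimartingales observed at high frequency. \emph{Econometrica}, 77:1403--1445.

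\bibitem[Okamoto(2026)]{Okamoto} Okamoto, R. (2026). Limit theorems and bias correction for the initial-noise-adjusted SIML estimator. arXiv:2611.20543.

\bibitem[Reiss(2011)]{Reiss} Reiss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Annals of Statistics}, 39:772--802.

\bibitem[Varneskov(2016)]{Varneskov} Varneskov, R.~T. (2016). Flat-top realized kernel estimation of quadratic covariation with nonsynchronous and noisy asset prices. \emph{Journal of Business \& Economic Statistics}, 34:1--22.

\bibitem[Xiu(2010)]{Xiu} Xiu, D. (2010). Quasi-maximum likelihood estimation of volatility with high frequency data. \emph{Journal of Econometrics}, 159:235--250.

\bibitem[Zhang(2006)]{Zhang} Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli}, 12:1019--1043.

\end{thebibliography}
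\end{document}
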